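# Rational Realizations of Linear Inequalities over the Algebraic Numbers Can Need Superpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a real number field of degree $d\ge2$. Every system of linear inequalities over $K$ in $r$ variables is a section of a rational system in fewer than $(r+1)d$ variables. We prove that the factor $d$ is essentially unavoidable, even if only the combinatorial structure is to be kept. For every such $K$ there is a polytope over $K$, of dimension $2^{O(\sqrt{\log d})}$, whose face lattice has no order embedding in that of a rational polyhedron of dimension less than $d-1$. The underlying rank bound gives sign patterns with real minimum rank at most $r$ and rational minimum rank $r^{\Omega(\log r)}$. The same gap holds for matrix completion and for the minrank of directed graphs. The examples are finite, but they are obtained by compactness, and we give no bound on their size.

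**Key Words.** Linear programming, Algebraic numbers, Nonrational polytopes, Sign patterns, Minimum rank, Matrix completion.

## 1. Introduction

A linear program whose coefficients are real algebraic numbers has a *degree*, namely the degree $d$ of the field that its coefficients generate. Adler and Beling [1] showed that such a program can be solved in time polynomial in its dimension, its degree, and the size of the conjugates of its coefficients. They proposed that $d$ be regarded as a second kind of dimension. As far as the number of arithmetic operations is concerned, this parameter is no longer needed, since strongly polynomial algorithms for arbitrary real data have recently been announced (see [10] and the work of OpenAI described there).

The proposal also has a geometric meaning, which those algorithms do not address. Expanding the coefficients in a basis of the field turns a system in $r$ variables into a rational system in about $rd$ variables, so degree can always be exchanged for dimension. We ask whether the exchange has to be this expensive. To give the rational system every advantage, we require only that it reproduce which inequalities are tight at which points.

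It is well known that a rational realization need not exist in the *original* dimension. Mac Lane [12] showed this for configurations of points and lines, and Perles for polytopes (see [8]). The universality theorems of Mnëv [13] and Richter-Gebert [15] show that arbitrary number fields can be forced. For sign patterns, Arav *et al.* [2] conjectured that the real and rational minimum ranks agree. Kopparty and Bhaskara Rao [9] and Berman *et al.* [3] found counterexamples. Related dependence on the field was established for matrix completion in [18], and for nonnegative rank in [5] and [17].

The arguments for minimum rank and completion use the rigidity of a configuration in its smallest dimension. They prove a strict inequality, which direct sums turn into a constant factor. We know of no earlier unbounded ratio between the rational and real values of these two parameters. Large gaps are known between fields of different characteristic [11].

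We prove that the exchange rate is $d^{1-o(1)}$ for every number field. Our main result (Theorem 3.1) gives, for each $K$ of degree $d\ge2$, a finite configuration of points and hyperplanes in $K^n$, where $n=2^{O(\sqrt{\log d})}$, whose incidences cannot be reproduced in $\mathbb Q^{d-1}$. It follows that the rational minimum rank of a sign pattern is not bounded by any polynomial in its real minimum rank. For real $K$ it also follows that some polytope over $K$ of dimension $d^{o(1)}$ is not combinatorially equivalent to any projection of any section of a rational polyhedron of dimension less than $d-1$. The section and the projection may have arbitrary real coefficients.

The difficulty is that a realization with much room to spare need not respect sums and intersections of subspaces. We show that if it often fails to respect them, then the failure is itself a weak realization, in a much smaller space, of a somewhat smaller geometry. If it seldom fails, then von Staudt's constructions recover the multiplication of $K$, and this requires dimension $d$. The smaller realizations are modeled on the cross-effects of Eilenberg and Mac Lane [7]; see [6] for structure theorems in that setting. Here there is no functor, and an invariant mean on a triangular group supplies the missing symmetry.

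Section 2 collects definitions and the upper bounds. Section 3 proves the lower bound. Section 4 applies it to sign patterns, polytopes, and matrix completion, and Section 5 contains some remarks.

## 2. Algebraic Preliminaries

Throughout the paper $K=\mathbb Q(\theta)$ is a number field of degree $d\ge2$. We take $\theta$ to be an algebraic integer, and we denote its minimal polynomial by $\mu$. Whenever signs or inequalities over $K$ are mentioned, $K$ is a subfield of $\mathbb R$. We write $\langle x,y,\dots\rangle$ for a span over $K$.

**DEFINITION.** A *sign pattern* is a finite matrix $\Sigma$ with entries in $\{+,-,0\}$. For a subfield $F$ of $\mathbb R$, the *minimum rank* $\mathrm{mr}_F(\Sigma)$ is the least rank of a matrix over $F$ having these signs.

The upper bounds come from the standard device of restriction of scalars.

**PROPOSITION 2.1.** *Let $K$ be real.*

(i) *For every finite matrix $M$ of rank $r$ over $K$ there is a rational matrix of rank at most $rd$ that has the same signs as $M$ and agrees with $M$ at its rational entries.*

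(ii) *Every polyhedron $\{x\in\mathbb R^r: Ax\le b\}$ with coefficients in $K$ is affinely isomorphic to a section, by a real affine subspace, of a rational polyhedron in $(r+1)d-1$ variables.*

**PROOF.** (i) For rational $q$, let $\lambda:K\to\mathbb Q$ be the $\mathbb Q$-linear map with $\lambda(\theta^k)=q^k$ for $0\le k<d$. It fixes $\mathbb Q$, and it preserves the signs of the entries of $M$ if $q$ is close enough to $\theta$. Write $M_{ij}=\sum_{l=1}^r u_{il}v_{lj}$ and $u_{il}=\sum_k u_{ilk}\theta^k$ with rational $u_{ilk}$. Then $\lambda(M_{ij})=\sum_{l,k}u_{ilk}\lambda(\theta^kv_{lj})$, a matrix of rank at most $rd$.

(ii) Write $A=\sum_k\theta^kA_k$ and $b=\sum_k\theta^kb_k$ with rational $A_k,b_k$. Take the system $\sum_kA_kx^{(k)}\le b_0+\sum_{k\ge1}t_kb_k$ and the subspace given by $x^{(k)}=\theta^kx^{(0)}$ and $t_k=\theta^k$. ∎

Our lower bound uses only one property of $\mathbb Q$.

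**DEFINITION.** A field $F$ is *admissible* if it has characteristic zero and $\mu$ is irreducible over $F$.

**PROPOSITION 2.2.** *Let $F$ be admissible, and let $D:\mathbb Z[\theta]\to F$ be additive with $D(1)\ne0$. Then the matrix $(D(\theta^i\theta^j))_{0\le i,j<d}$ is nonsingular.*

**PROOF.** Extend $D$ to an $F$-linear functional on the field $F[t]/(\mu)$. The bilinear form $(a,c)\mapsto D(ac)$ is nondegenerate, because $D(aa^{-1})\ne0$ for $a\ne0$. ∎

Let $e_1,\dots,e_n$ be the standard basis of $K^n$, and put
$$\mathbf 1_n=e_1+\dots+e_n,\qquad H_n=\langle e_1,\dots,e_{n-1}\rangle .$$
Let $G_n$ be the group of linear maps $g$ with $ge_i\in e_i+\langle e_{i+1},\dots,e_n\rangle$ for all $i$. This group is nilpotent, so the following is a case of von Neumann's theorem that solvable groups are amenable (see [14]).

**PROPOSITION 2.3.** *There is a finitely additive probability measure, defined on all subsets of $G_n$, that is invariant under right multiplication.*

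With finitely additive measures we use only finite unions of events and functions that take finitely many values. Linearity of expectation and Markov's inequality therefore hold as usual.

## 3. A Lower Bound on the Rank

Fix an admissible field $F$. We begin with a weak notion of realization that is suited to induction.

**DEFINITION.** An *$n$-model of width $w$* consists of the following items:

(i) A set $\Omega$ with a right action of $G_n$, and an invariant finitely additive probability measure on all subsets of $\Omega$.

(ii) For each $\omega\in\Omega$, an $F$-vector space $V_\omega$ of dimension at most $w$.

(iii) For each $\omega\in\Omega$, an inclusion-preserving map $\Phi_\omega$ from the subspaces of $K^n$ to the subspaces of $V_\omega$.

We require that $V_{\omega g}=V_\omega$ and $\Phi_{\omega g}(X)=\Phi_\omega(gX)$ for all $g\in G_n$. The *strength* of the model is
$$\Pr\big[\Phi_\omega(\langle\mathbf 1_n\rangle)\not\subseteq\Phi_\omega(H_n)\big].$$

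We usually omit the subscript $\omega$. The width need not be an integer, and it is at least 1 if the strength is positive.

**DEFINITION.** Let $\Pi_n=\{(u,v)\in K^n\times K^n: u^{\mathrm T}v=1\}$, and let $S\subseteq\Pi_n$. A matrix with rows and columns indexed by $S$ *fits* $S$ if its diagonal entries are nonzero and its entry in row $(u,v)$ and column $(u',v')$ is zero whenever $u^{\mathrm T}v'=0$.

**PROPOSITION 3.1.** *If a matrix over $F$ of finite rank $w$ fits $\Pi_n$, then there is an $n$-model of width $w$ and strength 1.*

**PROOF.** Let $V$ be the row space, and let $\Phi(X)$ be the span of the rows $(u,v)$ with $u\in X$. Take $\Omega=G_n$ with the measure of Proposition 2.3, and put $V_g=V$ and $\Phi_g(X)=\Phi(gX)$.

Given $g$, let $u=g\mathbf 1_n$, and choose $v$ orthogonal to $gH_n$ with $u^{\mathrm T}v=1$. Every vector of $\Phi(gH_n)$ is zero in column $(u,v)$, whereas the row $(u,v)$ is not. ∎

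The degree enters through the next proposition. Its first step is the linearity test of Blum, Luby, and Rubinfeld [4].

**PROPOSITION 3.2.** *There are three finitely supported probability distributions on triples $(a,b,c)\in K^3$, depending only on $\theta$, with the following property. Suppose that $f:K\to F$ and $z:K^2\to F$ satisfy*
$$f(b-ac)-f(b)=z(a,c)\tag{1}$$
*with probability at least $19/20$ under each distribution, and that $z(1,1)\ne0$. Then the matrix $(z(a,c))$ has rank at least $d$.*

**PROOF.** A *box* is a set $\{\sum_{k<d}x_k\theta^k: x_k\in\mathbb Z,\ |x_k|\le L\}$, where $L$ is a positive integer. Choose three boxes in turn:

- a box $\Gamma_0$ whose parameter $L$ satisfies $2d/(2L+1)<2^{-d^2}$;
- a box $\Gamma$ containing all products of two elements of $\Gamma_0$;
- a box $\Lambda$ so large that translating the uniform distribution on $\Lambda$ by an element of $\Gamma$ changes the probability of any event by at most $1/20$.

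The distributions are as follows, all choices being uniform and independent:

(i) $a,b\in\Lambda$ and $c=1$;

(ii) $b\in\Lambda$ and $a=c=1$;

(iii) $b\in\Lambda$ and $a,c\in\Gamma_0$.

Fix $\gamma\in\Gamma$, and choose $a,b\in\Lambda$ at random. By (i), equation (1) holds at each of the triples $(a,b-\gamma,1)$ and $(a+\gamma,b,1)$ with probability at least $9/10$. Subtracting, we find that
$$f(b-\gamma)-f(b)=z(a+\gamma,1)-z(a,1)$$
with probability at least $4/5$. Fixing a suitable $a$ gives a value $D(\gamma)$ such that
$$\Pr_{b\in\Lambda}\big[f(b-\gamma)-f(b)=D(\gamma)\big]\ge 4/5.\tag{2}$$

Suppose that $\gamma,\gamma',\gamma+\gamma'\in\Gamma$. Apply (2) to $\gamma+\gamma'$ at $b$, to $\gamma'$ at $b$, and to $\gamma$ at $b-\gamma'$. The three failure probabilities total at most $13/20$, so $D(\gamma+\gamma')=D(\gamma)+D(\gamma')$. Every element of $\Gamma$ can be reached from $0$ within $\Gamma$ by steps $\pm\theta^k$. Hence $D$ extends to an additive map on $\mathbb Z[\theta]$. By (ii) and (2), $D(1)=z(1,1)\ne0$.

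By (iii), for at least half of the pairs $(a,c)\in\Gamma_0^2$, equation (1) holds for at least half of the $b\in\Lambda$. For these pairs, (2) gives $z(a,c)=D(ac)$. Now choose $a_1,\dots,a_d,c_1,\dots,c_d$ uniformly and independently in $\Gamma_0$. Two applications of Jensen's inequality show that, with probability at least $2^{-d^2}$, we have $z(a_i,c_j)=D(a_ic_j)$ for all $i,j$.

On the other hand, $\det(D(a_ic_j))$ is a polynomial of degree $2d$ in the integer coordinates of the $a_i$ and $c_j$. It is nonzero by Proposition 2.2. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $2d/(2L+1)<2^{-d^2}$. Thus some $d\times d$ submatrix of $z$ is nonsingular. ∎

We next prepare the inductive step. Let $m\ge1$ and $n=15m$. Divide the standard basis into three consecutive *blocks* of $5m$ vectors, and let $p_1,p_2,p_3$ be the sums of the vectors in the three blocks.

A *base* is a subspace spanned by a proper initial segment, possibly empty, of each block. Its *reserve* is the least number of vectors that it omits from a block. If $A_{\max}$ is the largest base, then
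$$K^n=A_{\max}\oplus\langle p_1,p_2,p_3\rangle,\qquad H_n=A_{\max}+\langle p_1,p_2\rangle,\qquad \mathbf 1_n=p_1+p_2+p_3.\tag{3}$$

The next proposition shows that, unless a much narrower model exists, a model respects sums and intersections after a small enlargement of the base.

**PROPOSITION 3.3.** *Let an $n$-model of width $w\ge1$ be given, where $n=15m$, and let $\eta>0$. Suppose that every $m$-model of width $2w/(m\eta)$ has strength less than $\eta$. Let $\{s,t,u\}=\{1,2,3\}$, let $Z$ be $0$ or $\langle p_u\rangle$, and let $A$ be a base of reserve at least $m$.*

*Then there is a base $A'\supseteq A$, independent of $\omega$ and with reserve smaller by at most $m-1$, such that with probability at least $1-3\eta$ both of the following hold:*
$$\Phi(A+Z+\langle p_s,p_t\rangle)\subseteq\Phi(A'+Z+\langle p_s\rangle)+\Phi(A'+Z+\langle p_t\rangle),\tag{4}$$
$$\Phi(A+Z+\langle p_s\rangle)\cap\Phi(A+Z+\langle p_t\rangle)\subseteq\Phi(A'+Z).\tag{5}$$

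**PROOF.** We first place a copy of $K^m$ in block $t$. Among the vectors of this block omitted by $A$, let $f_1,\dots,f_{m-1}$ be the first $m-1$, and let $f_m$ be the sum of the rest. Define $\iota:K^m\to K^n$ by $\iota e_i=f_i$, and put $T=\iota K^m$. Then
$$A+\iota\langle\mathbf 1_m\rangle=A+\langle p_t\rangle,\qquad A+T=A+\iota H_m+\langle p_t\rangle.\tag{6}$$
For $g\in G_m$, let $\hat g$ send $f_i$ to $\iota ge_i$ for $i<m$ and fix all other standard basis vectors. Then $g\mapsto\hat g$ is a homomorphism from $G_m$ to $G_n$, and $\hat g\iota=\iota g$. The map $\hat g$ fixes $A$ and the other two blocks pointwise.

Next we find a position in block $s$ at which $p_s$ adds little dimension. Let $c_1,\dots,c_q$, where $q\ge m$, be the vectors of this block omitted by $A$. Put $C_l=\langle c_1,\dots,c_l\rangle$. Let $Y$ be either $A+Z$ or $A+Z+T$.

For $0\le l<m$, consider the element of $G_n$ that sends $c_{l+1}$ to $c_{l+1}+\dots+c_q$ and fixes the other standard basis vectors. It maps $Y+C_{l+1}$ onto $Y+C_l+\langle p_s\rangle$. By invariance,
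$$\mathbb E\dim\Phi(Y+C_l+\langle p_s\rangle)=\mathbb E\dim\Phi(Y+C_{l+1}).$$
The following sum therefore telescopes:
$$\sum_{l=0}^{m-1}\mathbb E\big[\dim\Phi(Y+C_l+\langle p_s\rangle)-\dim\Phi(Y+C_l)\big]\le w.$$
Add the inequalities for the two choices of $Y$. We obtain an $l<m$ such that, with $B=A+Z+C_l$, the spaces
$$V^1=\Phi(B+T+\langle p_s\rangle)/\Phi(B+T),\qquad V^2=\Phi(B+\langle p_s\rangle)/\Phi(B)$$
satisfy $\mathbb E[\dim V^1+\dim V^2]\le2w/m$.

For a subspace $X$ of $K^m$, define
$$\Phi^1(X)=\big(\Phi(B+\langle p_s\rangle+\iota X)+\Phi(B+T)\big)/\Phi(B+T)\ \subseteq V^1,$$
$$\Phi^2(X)=\big(\Phi(B+\langle p_s\rangle)\cap\Phi(B+\iota X)\big)/\Phi(B)\ \subseteq V^2.$$
Let $G_m$ act on $\Omega$ through $g\mapsto\hat g$. Since $\hat g$ preserves $B$, $T$, and $p_s$, both constructions satisfy the equivariance required of an $m$-model.

Call $\omega$ *large* if $\dim V^1+\dim V^2>2w/(m\eta)$. This event is invariant under $G_m$ and has probability at most $\eta$. Replacing all spaces by zero at large $\omega$ gives two $m$-models of width $2w/(m\eta)$, and each has strength less than $\eta$. Consequently, with probability at least $1-3\eta$, the point $\omega$ is not large and
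$$\Phi^i(\langle\mathbf 1_m\rangle)\subseteq\Phi^i(H_m),\qquad i=1,2.$$

Put $A'=A+C_l+\iota H_m$. This is a base that uses at most $m-1$ further vectors from each block. By (6), the two inclusions give (4) and (5) with $B$ in place of $A+Z$ on the left. Since $A+Z\subseteq B$, the proposition follows. ∎

We can now carry out the inductive step.

**PROPOSITION 3.4.** *Suppose that there is a $15m$-model of width $w<d$ and strength at least $\delta>0$. Let $\eta=\delta/10^4$. Then there is an $m$-model of width $2w/(m\eta)$ and strength at least $\eta$.*

**PROOF.** Suppose not. We show that $w\ge d$.

*Step 1: Good triples.* Starting from $A_0=0$, apply Proposition 3.3 five times. We take $(s,t)=(1,2),(1,3),(2,3),(3,2),(3,1)$ in turn, with $Z=\langle p_1\rangle$ in the fourth application and $Z=0$ in the others. The initial reserve of $5m$ suffices. We obtain bases $A_0\subseteq\dots\subseteq A_5$.

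Write $\Phi_i(x,y)$ for $\Phi(A_i+\langle x,y\rangle)$, and similarly for one vector. Put $N=\Phi(A_5)$. With probability at least $1-15\eta$, the following hold for $(P,Q,R)=(p_1,p_2,p_3)$:
$$\Phi_0(P,Q)\subseteq\Phi_1(P)+\Phi_1(Q),\tag{7}$$
$$\Phi_1(P,R)\subseteq\Phi_2(P)+\Phi_2(R),\tag{8}$$
$$\Phi_2(Q,R)\subseteq\Phi_3(Q)+\Phi_3(R),\tag{9}$$
$$\Phi_3(R)\cap\Phi_3(P,Q)\subseteq N.\tag{10}$$
For (10), the fourth application places the intersection in $\Phi_4(P)$, and the fifth gives $\Phi_4(R)\cap\Phi_4(P)\subseteq N$.

For $a,b,c\in K$, put
$$P_{a,b}=\mathbf 1_n+ap_2+bp_3,\qquad Q_c=p_2+cp_3,\qquad R=p_3 .$$
Call $(a,b,c)$ *good* at $\omega$ if (7)–(10) hold for $(P_{a,b},Q_c,R)$. Consider the linear map that fixes $A_{\max}$ pointwise and sends $(p_1,p_2,p_3)$ to $(P_{a,b},Q_c,R)$. It changes only the last vectors of the first two blocks, and it adds to them vectors from later blocks. It therefore lies in $G_n$. By invariance, each fixed triple is good with probability at least $1-15\eta$.

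*Step 2: The choice of $\omega$.* Call $(a,b,c)$ *usable* if the six triples
$$(a,0,0),\quad(0,0,c),\quad(0,b,0),\quad(0,b-ac,0),\quad(a,b,0),\quad(a,b,c)$$
are all good. A fixed triple is unusable with probability at most $90\eta$.

Consider the three distributions of Proposition 3.2, together with the point mass at $(1,0,1)$. For each of them, the probability over $\omega$ that the unusable triples have mass more than $1/20$ is at most $1800\eta$. Since $7200\eta<\delta$, we can fix an $\omega$ at which the usable triples have mass at least $19/20$ under all four distributions, and at which there is a vector
$$x\in\Phi_0(P_{0,0}),\qquad x\notin\Phi(H_n).$$
In particular, $(1,0,1)$ is usable.

*Step 3: Recovering multiplication.* We make three families of choices.

- If $(a,0,0)$ is good, use (7) and $P_{0,0}\in\langle P_{a,0},Q_0\rangle$ to choose $y(a)\in\Phi_1(Q_0)$ with $x-y(a)\in\Phi_1(P_{a,0})$.
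- If $(0,b,0)$ is good, use (8) and $P_{0,0}\in\langle P_{0,b},R\rangle$ to choose $r(b)\in\Phi_2(R)$ with $x-r(b)\in\Phi_2(P_{0,b})$. We take $r(0)=0$.
- If $(0,0,c)$ is good, use (9) and $Q_0\in\langle Q_c,R\rangle$ to choose an $F$-linear map $L_c:\Phi_1(Q_0)\to\Phi_3(R)$ with $y-L_cy\in\Phi_3(Q_c)$ for all $y$. It suffices to make this choice on a basis.

In the remaining cases set $y(a)$, $r(b)$, or $L_c$ equal to zero. We claim that every usable triple satisfies
$$r(b-ac)-r(b)\equiv L_cy(a)\pmod N.\tag{11}$$

Since $P_{a,0}\in\langle P_{a,b},R\rangle$, condition (8) for $(a,b,0)$ allows us to write
$$x=p+y(a)+r',\qquad p\in\Phi_2(P_{a,b}),\quad r'\in\Phi_2(R).$$
The plane $\langle P_{a,b},Q_0\rangle$ contains $P_{0,b}$. Hence both $x-r'$ and $x-r(b)$ lie in $\Phi_3(P_{a,b},Q_0)$. Their difference also lies in $\Phi_3(R)$, so (10) for $(a,b,0)$ gives $r'\equiv r(b)\pmod N$.

Similarly, the plane $\langle P_{a,b},Q_c\rangle$ contains $P_{a,b}-aQ_c=P_{0,b-ac}$. Hence $\Phi_3(P_{a,b},Q_c)$ contains both $x-r(b-ac)$ and
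$$x-r'-L_cy(a)=p+\big(y(a)-L_cy(a)\big).$$
Now (10) for $(a,b,c)$ gives $r(b-ac)\equiv r'+L_cy(a)\pmod N$. This proves (11).

*Step 4: Conclusion.* The triple $(0,-1,0)$ is good, because $(1,0,1)$ is usable. Also $P_{0,-1}=p_1+p_2$. By (3), both $x-r(-1)$ and $N$ lie in $\Phi(H_n)$. Since $x$ does not, $r(-1)\notin N$.

Choose a linear functional $\lambda$ on $V_\omega$ that vanishes on $N$ and has $\lambda(r(-1))=1$. Put
$$f(b)=\lambda(r(b)),\qquad z(a,c)=\lambda(L_cy(a)).$$
By (11), equation (1) holds at every usable triple. At $(1,0,1)$ it gives $z(1,1)=1$. By Proposition 3.2, the matrix $z$ has rank at least $d$. But $z(a,c)$ is the value of the functional $\lambda L_c$ at the vector $y(a)$, in a space of dimension at most $w$. Thus $w\ge d$, a contradiction. ∎

We now prove the main result. Define
$$\tau=\Big\lceil\sqrt{\tfrac25\log_{15}d}\ \Big\rceil,\qquad n(d)=15^{5\tau+3}=2^{O(\sqrt{\log d})}.$$

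**THEOREM 3.1.** *Let $K$ be a number field of degree $d\ge2$, and let $n=n(d)$. There is a finite set $S\subseteq\Pi_n$ such that every matrix over an admissible field that fits $S$ has rank at least $d$. In particular this holds over $\mathbb Q$, whereas over $K$ the matrix $(u^{\mathrm T}v')$ fits $S$ and has rank at most $n$.*

**PROOF.** Suppose first that a matrix of rank $w_0<d$ over an admissible field fits all of $\Pi_n$. Put $k=5\tau+3$. Proposition 3.1 gives a $15^k$-model of width $w_0$ and strength 1.

We claim that for $j=1,\dots,\tau$ there is a $15^{k-j}$-model of strength at least $10^{-4j}$ and width $w_j=15^{5j-k}w_{j-1}$. These widths decrease, so they remain below $d$ and Proposition 3.4 applies at each step. It supplies the width
$$\frac{2\cdot10^{4j}}{15^{k-j}}\,w_{j-1}\le 15^{5j-k}w_{j-1},$$
which proves the claim. The last model has positive strength, so
$$1\le w_\tau=15^{-(5\tau^2+\tau)/2}\,w_0 .$$
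Hence $w_0\ge15^{5\tau^2/2}\ge d$, a contradiction.

To pass to a finite set, take the first-order axioms for a field of characteristic zero over which $\mu$ is irreducible. For each $\pi\in\Pi_n$, add constants for two vectors $\varphi_\pi,\psi_\pi$ of length $d-1$. Add the equations and inequations stating that $(\varphi_\pi^{\mathrm T}\psi_{\pi'})$ fits $\Pi_n$. We have just shown that these sentences cannot all be satisfied. By the compactness theorem, some finite subset of them cannot be satisfied. Let $S$ consist of the pairs $\pi$ mentioned in that subset. ∎

## 4. Sign Patterns, Polytopes, and Other Forms of Input

In this section $K$ is real. We list the set $S$ of Theorem 3.1 as $(u_1,v_1),\dots,(u_h,v_h)$, and we let $\Sigma_K$ be the sign pattern of $(u_i^{\mathrm T}v_j)$.

**THEOREM 4.1.** *Let $K$ be a real number field of degree $d\ge2$. Let $\rho_K(r)$ be the largest value of $\mathrm{mr}_{\mathbb Q}(\Sigma)$ among sign patterns with $\mathrm{mr}_K(\Sigma)\le r$. Then*
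$$\lfloor r/n(d)\rfloor\,d\ \le\ \rho_K(r)\ \le\ rd .$$
*Moreover, $\mathrm{mr}_K(\Sigma_K)\le n(d)$, and every real number field $K'$ satisfies*
$$[K':\mathbb Q]\cdot\mathrm{mr}_{K'}(\Sigma_K)\ge d .$$

**PROOF.** The upper bound is Proposition 2.1(i), and $\mathrm{mr}_K(\Sigma_K)\le n(d)$ by construction. Every matrix with sign pattern $\Sigma_K$ fits $S$, so $\mathrm{mr}_{\mathbb Q}(\Sigma_K)\ge d$. The block diagonal pattern with $\lfloor r/n(d)\rfloor$ copies of $\Sigma_K$ gives the lower bound. The last statement follows by applying Proposition 2.1(i) to $K'$. ∎

Thus $\rho_K(r)=r\,d^{1-o(1)}$ as $d\to\infty$, uniformly in $K$ and in $r\ge n(d)$. We next turn to the feasible regions of linear programs.

**DEFINITION.** The faces of a polytope $\mathcal P$ *embed* in those of a polyhedron $\mathcal P'$ if there is a map $\sigma$ from the faces of $\mathcal P$ to the faces of $\mathcal P'$ such that $E\subseteq E'$ if and only if $\sigma(E)\subseteq\sigma(E')$. The empty set counts as a face.

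If $\mathcal P$ is an affine image of $\mathcal P'$, taking preimages gives such a map. If $\mathcal P$ is a section of $\mathcal P'$, we may send each face to the smallest face of $\mathcal P'$ that contains it. Both constructions apply to arbitrary polyhedra, and they can be composed.

**THEOREM 4.2.** *Let $K$ be a real number field of degree $d\ge2$. There is a polytope $\mathcal P$ with vertices over $K$, of dimension less than $n(d)^2=2^{O(\sqrt{\log d})}$, with the following property. If the faces of $\mathcal P$ embed in those of a polyhedron $\mathcal P'$ defined over an admissible subfield $F$ of $\mathbb R$, then $\dim\mathcal P'\ge d-1$.*

*In particular, $\mathcal P$ is not combinatorially equivalent to a real affine image of a real affine section of a rational polyhedron of dimension less than $d-1$.*

**PROOF.** Let $\mathcal P$ be the convex hull of the matrices $X_i=u_iu_i^{\mathrm T}/u_i^{\mathrm T}u_i$. They have trace 1, which gives the bound on the dimension. They have Euclidean norm 1, so each is a vertex. The inequality $v_j^{\mathrm T}Xv_j\ge0$ is valid for $\mathcal P$ and defines a face $E_j$. We have $X_i\in E_j$ if and only if $u_i^{\mathrm T}v_j=0$.

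Let $\sigma$ be an embedding. The face $\sigma(\{X_i\})$ is not contained in $\sigma(E_i)$, so it is nonempty. Choose a point $y_i$ with coordinates in $F$ in its relative interior. Let $\ell_j$ be the sum of the slacks of those defining inequalities of $\mathcal P'$ that are tight on $\sigma(E_j)$, or let $\ell_j=1$ if that face is empty. Then
$$\ell_j(y_i)=0\iff\sigma(\{X_i\})\subseteq\sigma(E_j)\iff u_i^{\mathrm T}v_j=0 .$$
The matrix $(\ell_j(y_i))$ has entries in $F$, fits $S$, and has rank at most $\dim\mathcal P'+1$. Theorem 3.1 completes the proof. ∎

By Proposition 2.1(ii), the same polytope is a section of a rational polyhedron of dimension $d^{1+o(1)}$. The bound of Theorem 4.2 is therefore tight up to a factor $d^{o(1)}$.

**EXAMPLE 4.1.** Given a large integer $r$, let $t$ be the largest integer with $15^{5t+3}\le r$. Put $d=15^{\lfloor5t^2/2\rfloor}$ and $K=\mathbb Q(2^{1/d})$. Then $n(d)\le r$, and so
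$$\mathrm{mr}_{\mathbb R}(\Sigma_K)\le r,\qquad \mathrm{mr}_{\mathbb Q}(\Sigma_K)\ge d=r^{(1/10-o(1))\log_{15}r}.$$
A single radical among the coefficients thus gives a superpolynomial saving in dimension.

**EXAMPLE 4.2.** Form the partial matrix that has ones on the diagonal, zeros where $u_i^{\mathrm T}v_j=0$, and no other specified entries. It has a completion of rank at most $n(d)$ over $K$. Every rational completion fits $S$, and so has rank at least $d$.

Equivalently, form the directed graph with an arc from $i$ to $j\ne i$ when $u_i^{\mathrm T}v_j\ne0$. Its *minrank* over a field is the least rank of a matrix that is nonzero on the diagonal and zero at the nonarcs. The minrank is at most $n(d)$ over $K$ and at least $d$ over $\mathbb Q$. Both parameters therefore exhibit the gap of Example 4.1.

**EXAMPLE 4.3.** Adler and Beling [1] give special attention to coefficients built from radicals and roots of unity. Let $F$ be the compositum of all solvable Galois extensions of $\mathbb Q$, which contains all such numbers. Suppose that $d\ge5$ and that $\mu$ has the symmetric group as its Galois group.

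The Galois group of $\mu$ over $F$ is a normal subgroup with solvable quotient. It contains the alternating group and so is transitive. Hence $F$ and its subfields are admissible. For this $K$, the polytope of Theorem 4.2 needs dimension at least $d-1$ even if $\mathcal P'$ may use all real numbers expressible by radicals.

## 5. Remarks

1. Our results concern the number of variables. They give no lower bound on the running time of an algorithm. The finite set in Theorem 3.1 comes from compactness, and we have not estimated its size.

2. We do not know whether $\mathrm{mr}_{\mathbb Q}$ is bounded by any function of $\mathrm{mr}_{\mathbb R}$. It is possible that $\rho_K(3)$ already tends to infinity with $d$. Our argument stops at $r^{\Omega(\log r)}$ because each use of Proposition 3.4 divides the dimension of the geometry by 15.

3. The lower bound uses no ordering and no estimate of the size of the coefficients. In particular, it holds however large the coefficients of the rational realization are. The only arithmetic fact used is Proposition 2.2, which says that multiplication in $K$ has rank $d$ when viewed through a nonzero rational functional.

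## References

[1] I. Adler and P. A. Beling, Polynomial algorithms for linear programming over the algebraic numbers, *Algorithmica* 12 (1994), 436–457.

[2] M. Arav, F. J. Hall, S. Koyuncu, Z. Li, and B. Rao, Rational realizations of the minimum rank of a sign pattern matrix, *Linear Algebra and its Applications* 409 (2005), 111–125.

[3] A. Berman, S. Friedland, L. Hogben, U. G. Rothblum, and B. Shader, Minimum rank of matrices described by a graph or pattern over the rational, real and complex numbers, *Electronic Journal of Combinatorics* 15 (2008), R25.

[4] M. Blum, M. Luby, and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *Journal of Computer and System Sciences* 47 (1993), 549–595.

[5] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, and J. Worrell, Nonnegative matrix factorization requires irrationality, arXiv:1605.06848.

[6] A. Djament, A. Touzé, and C. Vespa, Décompositions à la Steinberg sur une catégorie additive, *Annales Scientifiques de l'École Normale Supérieure* 56 (2023).

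[7] S. Eilenberg and S. Mac Lane, On the groups $H(\Pi,n)$, II, *Annals of Mathematics* 60 (1954), 49–139.

[8] B. Grünbaum, *Convex Polytopes*, 2nd edn., Springer, New York, 2003.

[9] S. Kopparty and K. P. S. Bhaskara Rao, The minimum rank problem: a counterexample, arXiv:0708.1707.

[10] Y. Li, J. Tang, and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[11] E. Lubetzky and U. Stav, Nonlinear index coding outperforming the linear optimum, *IEEE Transactions on Information Theory* 55 (2009), 3544–3551.

[12] S. Mac Lane, Some interpretations of abstract linear dependence in terms of projective geometry, *American Journal of Mathematics* 58 (1936), 236–240.

[13] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in *Topology and Geometry: Rohlin Seminar*, Springer, Berlin, 1988, pp. 527–543.

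[14] A. L. T. Paterson, *Amenability*, American Mathematical Society, Providence, RI, 1988.

[15] J. Richter-Gebert, *Realization Spaces of Polytopes*, Springer, Berlin, 1996.

[16] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *Journal of the ACM* 27 (1980), 701–717.

[17] Y. Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.

[18] Y. Shitov, How hard is the tensor rank?, arXiv:1611.01559.
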